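\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumption}{(H)}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}

\title{A short proof of local rapid boundary stabilization\\ for 1D nonlinear parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Xiao and Zhang: a 1D nonlinear parabolic equation with one Dirichlet control can be stabilized at any exponential rate in $H^1$, for small data in $H^1_0$. The nonlinearity maps $H^1$ to $L^2$, is Lipschitz on bounded sets, and is of higher order at the origin. We exchange the $N$ slow Dirichlet eigenfunctions for $N+1$ fast solutions of the same differential equation, and choose the feedback that makes these closed-loop eigenfunctions. The closed-loop operator is then self-adjoint and positive for an equivalent inner product. Existence, uniqueness and decay follow from the standard local existence theorem and one energy identity.
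\end{abstract}

\section{Introduction}
\subsection{Motivation}

A basic problem in control theory is to make a system decay at a prescribed exponential rate by feedback. For parabolic equations it has been treated by backstepping \cite{CN}, by Fredholm transformations \cite{BH,GHMXZ,HL}, and by modal decomposition \cite{CT,KF,LP,Tr}. In the last method the feedback reads only finitely many Fourier coefficients of the state.

Xiao and Zhang \cite{XZ} used modal decomposition to obtain local rapid boundary stabilization for a class of 1D equations that contains the Burgers and Allen--Cahn equations. They subtract an affine lifting of the boundary value, verify the Kalman condition for the low modes, and apply the pole-shifting theorem. In their coordinates the control also excites the high modes, and most of their proof deals with this coupling. It takes a second frequency cut-off, a bound on a Lyapunov matrix that is uniform in that cut-off, and a family of matrix inequalities. The sequel \cite{XXZ}, which gives quantitative $L^2$ estimates for the Allen--Cahn equation, needs only one cut-off. It still uses pole placement, a Lyapunov matrix equation and a Schur complement estimate.

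There is also a classical semigroup route, which combines a linear stabilization result \cite{Tr} with the principle of linearized stability \cite[Theorem 5.1.1]{He}. Written out, it needs pole placement, decay and smoothing estimates for a non-self-adjoint generator, the identification of its fractional domain, and a singular integral inequality.

Our purpose is to prove the theorem of \cite{XZ} in coordinates where the linear part has no coupling at all. We write down the closed-loop eigenfunctions first and read off the feedback from them. Counting the roots of one polynomial shows both that the feedback exists and that these functions form a basis. Once this basis is declared orthonormal, the nonlinear problem is handled like a stable heat equation. We quote only the spectral theorem for a Sturm--Liouville operator and local existence for semilinear equations. Both are also used in \cite{XZ}, and neither concerns control or decay.

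The ingredients have precedents. Designing a feedback from prescribed eigenvectors is known as eigenstructure assignment \cite{DH,Mo}, and expansions of boundary feedback solutions in decaying exponentials appear in \cite{LT}. Karafyllis \cite{Ka} uses the functions of Lemma \ref{lem-psi} as liftings and derives \eqref{green}. A related family of liftings occurs in \cite{Mu}. Cauchy matrices, which underlie Lemma \ref{lem-basis}, are central in \cite{GHMXZ} and diagonalize the low-frequency block in \cite[Section 3.3]{XXZ}.

Closest in spirit is the work of Boulard and Hayat \cite{BH}. By solving operator equations, they conjugate an abstract parabolic closed loop to a diagonal operator and thereby identify its fractional domains. They then treat nonlinearities under hypotheses different from (H) below. They also use the standard device of renorming to make a Riesz basis orthonormal. What we add is the direct exchange of basis vectors, which yields the feedback, the well-posedness and the $H^1$ Lyapunov function together.

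\subsection{Main result}

Fix $a\in C^1([0,1])$ with $\min a>0$, $b\in C([0,1])$ and $q\in\R$. We study the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\partial_t y=\partial_x(a(x)\partial_x y)+b(x)y+qy+f(y)&\text{in }\R^+\times(0,1),\\[1mm]
y(t,0)=u(t),\quad y(t,1)=0&\text{for }t\in\R^+,\\[1mm]
y(0,\cdot)=y_0,
\end{array}\right.
\end{equation}
where $\R^+=(0,+\infty)$ and $u$ is the control. The hypothesis on $f$ is that of \cite{XZ}.

\begin{assumption}
The map $f:H^1(0,1)\to L^2(0,1)$ has two properties.
\begin{itemize}
\item[(i)] It is Lipschitz continuous on every ball of $H^1(0,1)$.
\item[(ii)] For some strictly increasing $c\in C([0,+\infty))$ with $c(0)=0$,
\[
\|f(y)\|_{L^2(0,1)}\le c(\|y\|_{L^\infty(0,1)})\,\|y\|_{H^1(0,1)},\quad\forall y\in H^1(0,1).
\]
\end{itemize}
\end{assumption}

\begin{theorem}\label{main}
For every $\delta>0$ there are $k\in\R$ and a bounded linear functional $\cK:L^2(0,1)\to\R$ with the following property. If $f$ satisfies (H), then there are $\rho>0$ and $M\ge1$ such that, for every $y_0\in H^1_0(0,1)$ with $\|y_0\|_{H^1_0(0,1)}\le\rho$, the system \eqref{sys} with
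\begin{equation}\label{control}
u(t)=\int_0^te^{k(t-s)}\cK(y(s))\,ds
\end{equation}
has a unique solution $y\in C([0,+\infty);H^1(0,1))\cap C^1(\R^+;L^2(0,1))$, and
\begin{equation}\label{decay}
\|y(t)\|_{H^1(0,1)}\le Me^{-\delta t}\|y_0\|_{H^1_0(0,1)},\quad\forall t\ge0.
\end{equation}
\end{theorem}

\begin{remark}
This contains \cite[Theorem 1.1]{XZ}, where in addition $a\in C^2([0,1])$ and $b<0$. For a fixed equation, $k$, $\cK$, $\rho$ and $M$ depend only on $\delta$. From (H)(ii) we use only that $\|f(y)\|_{L^2}=o(\|y\|_{H^1})$ as $\|y\|_{H^1}\to0$.
\end{remark}

\begin{remark}
The feedback has the same form as in \cite{XZ}: the functional $\cK$ is a finite linear combination of Fourier coefficients. Formulas for the gains are given in Remark \ref{rem-gains}.
\end{remark}

Section \ref{sec2} collects the background material, and Section \ref{sec3} proves Theorem \ref{main}. Section \ref{sec4}, which the proof does not use, treats the Burgers and Allen--Cahn equations.

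\section{Preliminaries}\label{sec2}
\subsection{Notation}

Function spaces are real and are taken over $(0,1)$. The inner product of $L^2$ is $\langle\cdot,\cdot\rangle$. We give $H^1_0$ the norm of $H^1$; an equivalent norm would change only $\rho$ and $M$. We write $F_1\lesssim F_2$ if $F_1\le CF_2$ with $C$ independent of the functions involved, and $F_1\sim F_2$ if also $F_2\lesssim F_1$. Recall that $\|y\|_{L^\infty}\lesssim\|y\|_{H^1}$. A dot denotes the derivative in $t$, and a prime the derivative in $x$.

\subsection{Sturm--Liouville operator}

Put $Ly=-(ay')'-(b+q)y$. The following facts are classical; see, e.g., \cite[Chapter 3]{TW}.

\begin{lemma}\label{lem-SL}
The operator $L$ with domain $H^2\cap H^1_0$ is self-adjoint in $L^2$. It has an orthonormal basis of eigenfunctions $\{\varphi_n\}_{n\ge1}$, with eigenvalues $\lambda_1<\lambda_2<\cdots\to+\infty$. For $w\in L^2$ and $m\in\{1,2\}$,
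\[
w\in H^m\cap H^1_0\iff\sum_{n\ge1}(1+|\lambda_n|)^m\langle w,\varphi_n\rangle^2<\infty .
\]
For $m=1$ the sum is equivalent to $\|w\|_{H^1}^2$ on $H^1_0$.
\end{lemma}

\begin{lemma}\label{lem-psi}
If $\mu\in\R\setminus\{\lambda_n\}_{n\ge1}$, then there is $\psi\in C^2([0,1])$ with $L\psi=\mu\psi$, $\psi(0)=1$ and $\psi(1)=0$. It satisfies
\begin{equation}\label{green}
\langle\psi,\varphi_n\rangle=\frac{\beta_n}{\lambda_n-\mu},\qquad\text{where }\beta_n:=a(0)\varphi_n'(0)\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
The solution of $L\psi=\mu\psi$ with $\psi(1)=0$ and $\psi'(1)=1$ does not vanish at $0$, because $\mu$ is not an eigenvalue. Divide it by its value at $0$. Integration by parts then gives
\[
(\lambda_n-\mu)\langle\psi,\varphi_n\rangle=\langle\psi,L\varphi_n\rangle-\langle L\psi,\varphi_n\rangle=\big[a(\psi'\varphi_n-\psi\varphi_n')\big]_0^1=\beta_n .
\]
Finally $\beta_n\neq0$, since $\varphi_n(0)=\varphi_n'(0)=0$ would force $\varphi_n=0$.
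\end{proof}

\subsection{Semilinear equations}

Let $B$ be a self-adjoint operator in a Hilbert space $Z$, with $B\ge\gamma I$ for some $\gamma>0$. Give $D(B^{1/2})$ the norm $\|B^{1/2}\cdot\|_Z$, and let $F:D(B^{1/2})\to Z$ be Lipschitz on bounded sets. A \emph{solution} on $[0,T)$ of
\begin{equation}\label{abstract}
\dot z+Bz=F(z)
\end{equation}
is a function $z\in C([0,T);D(B^{1/2}))\cap C^1((0,T);Z)$ such that $z(t)\in D(B)$ and \eqref{abstract} holds for $0<t<T$. We quote the usual local existence theorem; see \cite[Theorems 3.3.3 and 3.3.4]{He} and \cite[Section 6.3]{Pa}.

\begin{lemma}\label{lem-local}
Each initial value in $D(B^{1/2})$ gives rise to a solution $z$ of \eqref{abstract} on a maximal interval $[0,T)$. Every solution with the same initial value is a restriction of $z$. If $\|B^{1/2}z(t)\|_Z$ is bounded on $[0,T)$, then $T=+\infty$.
\end{lemma}

Along a solution, $V(t)=\|B^{1/2}z(t)\|_Z^2$ satisfies the energy identity
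\begin{equation}\label{energy}
\dot V=2(Bz,\dot z)_Z=-2\|Bz\|_Z^2+2(Bz,F(z))_Z\quad\text{on }(0,T).
\end{equation}
Indeed, $V(t)-V(s)=(Bz(t)+Bz(s),z(t)-z(s))_Z$ by symmetry, and $Bz=F(z)-\dot z$ is continuous on $(0,T)$. It remains to divide by $t-s$ and let $s\to t$.

\section{Proof of Theorem \ref{main}}\label{sec3}

We first choose the feedback, then diagonalize the closed loop, and finally apply \eqref{energy}. The state is the pair $z=(y,u)$, and we use the spaces
\[
X=L^2\times\R,\qquad X_m=\{(y,u)\in H^m\times\R:\ y(0)=u,\ y(1)=0\},\quad m=1,2 .
\]

\subsection{Control design}

Fix $N\ge1$ with $\lambda_{N+1}>\delta$. Choose distinct numbers $\mu_0,\dots,\mu_N>\delta$ outside $\{\lambda_n\}_{n\ge1}$, and let $\psi_0,\dots,\psi_N$ be the corresponding functions from Lemma \ref{lem-psi}. Set
\[
e_j=(\psi_j,1)\in X_2\quad(0\le j\le N),\qquad
P(y,u)=\big(u,\langle y,\varphi_1\rangle,\dots,\langle y,\varphi_N\rangle\big).
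\]
The map $P:X\to\R^{N+1}$ is linear and bounded.

\begin{lemma}\label{lem-basis}
The vectors $Pe_0,\dots,Pe_N$ form a basis of $\R^{N+1}$.
\end{lemma}

\begin{proof}
Suppose that $\sum_j\alpha_jPe_j=0$. By \eqref{green},
\[
\sum_{j=0}^N\alpha_j=0\qquad\text{and}\qquad\sum_{j=0}^N\frac{\alpha_j}{\lambda_n-\mu_j}=0\quad(1\le n\le N).
\]
Hence the polynomial $p(s)=\sum_j\alpha_j\prod_{i\ne j}(s-\mu_i)$ has degree less than $N$ and vanishes at $\lambda_1,\dots,\lambda_N$. So $p=0$, and evaluation at $\mu_j$ gives $\alpha_j=0$.
\end{proof}

By the lemma, a unique linear form on $\R^{N+1}$ sends $Pe_j$ to $-\mu_j$ for every $j$. Its coefficients $(k,k_1,\dots,k_N)$ define our feedback:
\begin{equation}\label{gain}
\cK y:=\sum_{n=1}^Nk_n\langle y,\varphi_n\rangle,\qquad\text{so that}\qquad k+\cK\psi_j=-\mu_j\quad(0\le j\le N).
\end{equation}

\subsection{Well-posedness}

Define $\cA:X_2\to X$ and $F:X_1\to X$ by
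\[
\cA(y,u)=(Ly,\,-ku-\cK y),\qquad F(y,u)=(f(y),0).
\]
Then \eqref{gain} says exactly that $\cA e_j=\mu_je_j$ for $0\le j\le N$. Put $\mu_n=\lambda_n$ for $n>N$, and let $\gamma=\min_{n\ge0}\mu_n$. Note that $\gamma>\delta$.

\begin{lemma}\label{lem-diag}
There is an equivalent inner product $(\cdot,\cdot)_*$ on $X$ for which $\cA$, with domain $X_2$, is self-adjoint and $\cA\ge\gamma I$. Moreover $D(\cA^{1/2})=X_1$, and there are constants $0<m_1\le m_2$ with
\begin{equation}\label{norms}
m_1\|y\|_{H^1}\le\|\cA^{1/2}z\|_*\le m_2\|y\|_{H^1},\quad\forall z=(y,u)\in X_1 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem-basis}, $X=\operatorname{span}\{e_0,\dots,e_N\}\oplus\ker P$. Thus each $z=(y,u)\in X$ has a unique decomposition
\[
z=\sum_{j=0}^N\xi_je_j+(w,0),\qquad w\perp\varphi_1,\dots,\varphi_N .
\]
Here $\xi_0,\dots,\xi_N$ are the coordinates of $Pz$ in the basis $\{Pe_j\}$, so they are bounded linear functionals of $z$. Put $\xi_n=\langle w,\varphi_n\rangle$ for $n>N$. Then $z\mapsto(\xi_n)_{n\ge0}$ is an isomorphism of $X$ onto $\ell^2$. Let $(\cdot,\cdot)_*$ be the inner product that makes it unitary.

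Since every $e_j$ lies in $X_2\subset X_1$, Lemma \ref{lem-SL} gives, for $m=1,2$,
\[
z\in X_m\iff w\in H^m\cap H^1_0\iff\sum_{n\ge0}\mu_n^m\xi_n^2<\infty .
\]
For $z\in X_2$, the relations $\cA e_j=\mu_je_j$ and $\cK w=0$ give
\[
\cA z=\sum_{j=0}^N\mu_j\xi_je_j+(Lw,0),\qquad Lw=\sum_{n>N}\mu_n\xi_n\varphi_n .
\]
In the coordinates $\xi_n$, therefore, $\cA$ is multiplication by $(\mu_n)_{n\ge0}$ on its maximal domain in $\ell^2$. So it is self-adjoint, $\cA\ge\gamma I$, and $D(\cA^{1/2})=X_1$. Finally, for $z\in X_1$,
\[
\|\cA^{1/2}z\|_*^2=\sum_{n\ge0}\mu_n\xi_n^2\sim\sum_{j=0}^N\xi_j^2+\|w\|_{H^1}^2\sim\|y\|_{H^1}^2 .
\]
The first equivalence comes from Lemma \ref{lem-SL}. The second holds because $y=\sum_{j\le N}\xi_j\psi_j+w$ and $|\xi_j|\lesssim\|y\|_{L^2}+|y(0)|\lesssim\|y\|_{H^1}$ for $j\le N$.
\end{proof}

By (H)(i) and \eqref{norms}, $F$ is Lipschitz on bounded subsets of $D(\cA^{1/2})$. Hence Lemma \ref{lem-local} and \eqref{energy} apply, in the space $(X,(\cdot,\cdot)_*)$, to
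\begin{equation}\label{closed}
\dot z+\cA z=F(z),\qquad z(0)=(y_0,0)\in X_1 .
\end{equation}

This problem is equivalent to \eqref{sys}--\eqref{control}. Indeed, let $y\in C([0,T);H^1)\cap C^1((0,T);L^2)$. Formula \eqref{control} means that $\dot u=ku+\cK y$ and $u(0)=0$. If $y$ solves \eqref{sys}, with the differential equation taken in the sense of distributions, then $Ly=f(y)-\dot y\in L^2$ for $0<t<T$. Thus $y(t)\in H^2$, the boundary conditions give $(y(t),u(t))\in X_2$, and $(y,u)$ solves \eqref{closed}. Conversely, the two components of \eqref{closed} are the equations for $y$ and $u$, and membership in $X_1$ gives the boundary conditions. The continuity requirements agree by \eqref{norms}.

Consequently, for every $y_0\in H^1_0$, the system \eqref{sys}--\eqref{control} has a unique maximal solution in this class. We denote its interval of existence by $[0,T)$.

\subsection{Rapid stabilization}

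\begin{proof}[Proof of Theorem \ref{main}]
By (H)(ii), the embedding $H^1\subset L^\infty$ and \eqref{norms}, there is $r>0$ such that
\[
\|F(z)\|_*\le\Big(1-\frac\delta\gamma\Big)\sqrt\gamma\,\|\cA^{1/2}z\|_*\qquad\text{whenever }\|\cA^{1/2}z\|_*\le r .
\]
Set $\rho=r/(2m_2)$ and $M=m_2/m_1$. Let $\|y_0\|_{H^1_0}\le\rho$, let $z$ be the maximal solution of \eqref{closed}, and put $V=\|\cA^{1/2}z\|_*^2$. Then $V$ is continuous on $[0,T)$ and $V(0)<r^2$.

Since $\cA\ge\gamma I$, we have $\gamma V\le\|\cA z\|_*^2$ on $(0,T)$. At any such time with $V\le r^2$, it follows that $\|F(z)\|_*\le(1-\delta/\gamma)\|\cA z\|_*$, and \eqref{energy} yields
\begin{equation}\label{Vdot}
\dot V\le-\frac{2\delta}{\gamma}\|\cA z\|_*^2\le-2\delta V .
\end{equation}
Thus $V$ cannot reach $r^2$, because it would be nonincreasing up to the first time it did so. By Lemma \ref{lem-local}, $T=+\infty$. Now \eqref{Vdot} holds for all $t>0$, so $V(t)\le e^{-2\delta t}V(0)$. By \eqref{norms}, this gives \eqref{decay}.
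\end{proof}

\begin{remark}\label{rem-gains}
By \eqref{green}, the conditions \eqref{gain} say that $s+k-\sum_{n=1}^Nk_n\beta_n/(s-\lambda_n)$ vanishes at $s=\mu_0,\dots,\mu_N$. This function therefore equals $\prod_{j=0}^N(s-\mu_j)\big/\prod_{n=1}^N(s-\lambda_n)$. Comparing the expansions at infinity and the residues, we find
\begin{equation}\label{explicit}
k=\sum_{n=1}^N\lambda_n-\sum_{j=0}^N\mu_j,\qquad
k_n=-\frac{\prod_{j=0}^N(\lambda_n-\mu_j)}{\beta_n\prod_{1\le i\le N,\ i\ne n}(\lambda_n-\lambda_i)} .
\end{equation}
\end{remark}

\section{Application}\label{sec4}

Take $a=1$ and $b=0$, and consider two cases:
\begin{itemize}
\item the Burgers equation, with $q=0$ and $f(y)=-yy'$;
\item the Allen--Cahn equation, with $0\le q<\pi^2$ and $f(y)=-\nu y^3$, $\nu>0$.
\end{itemize}
Both nonlinearities come from bounded multilinear maps from $H^1$ to $L^2$, which gives (H)(i). Condition (H)(ii) holds with $c(s)=s$ and $c(s)=\nu s^2$, respectively.

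Here $\lambda_n=n^2\pi^2-q$, $\varphi_n=\sqrt2\sin(n\pi x)$ and $\beta_n=\sqrt2\,n\pi$. One may take $\psi_j=\cos(\omega_jx)$ and $\mu_j=\omega_j^2-q$, where $\omega_j=(N+j+\frac32)\pi$. The feedback is then given by \eqref{explicit}.

As observed in \cite[Section 4]{XZ}, large data can be handled by letting the uncontrolled equation dissipate first. That paper allows data in $L^2$. We record the case of data in $H^1_0$, which needs no further existence theory.

\begin{theorem}
Consider either of the two cases above. Let $\delta,R>0$, and take $k$ and $\cK$ from Theorem \ref{main}. There are $T_1\ge1$ and $C>0$ such that, for every $y_0\in H^1_0$ with $\|y_0\|_{L^2}\le R$, the system \eqref{sys} with
\[
u(t)=\int_{\min\{t,T_1\}}^te^{k(t-s)}\cK(y(s))\,ds
\]
has a unique solution $y\in C([0,+\infty);H^1)\cap C^1(\R^+\setminus\{T_1\};L^2)$, and $\|y(t)\|_{H^1}\le Ce^{-\delta t}$ for all $t\ge1$.
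\end{theorem}

\begin{proof}
First let $u=0$. We apply Lemma \ref{lem-local} and \eqref{energy} with $B=-\partial_{xx}$ on $H^2\cap H^1_0$ and the nonlinearity $qy+f(y)$, so that $V=\|y'\|_{L^2}^2$. In both cases $\langle f(y),y\rangle\le0$. The Poincar\'e inequality then gives $\frac{d}{dt}\|y\|_{L^2}^2\le-2(1-q/\pi^2)V$, whence
\[
\int_0^TV(s)\,ds\le J:=\frac{R^2}{2(1-q/\pi^2)} .
\]
For the Burgers equation, \eqref{energy} and $\|y\|_{L^\infty}^2\le V$ give $\dot V\le\frac12\|yy'\|_{L^2}^2\le\frac12V^2$. For the Allen--Cahn equation, $\|y''\|_{L^2}^2\ge\pi^2V$ gives
\[
\dot V=-2\|y''\|_{L^2}^2+2qV-6\nu\|yy'\|_{L^2}^2\le0 .
\]
By Gronwall's inequality, $V(t)\le e^{J/2}V(s)$ for $0\le s\le t<T$ in both cases. Taking $s=0$ shows that $T=+\infty$. Averaging over $s\in(0,t)$ shows that
\[
\|y(t)\|_{H^1}^2\le2V(t)\le 2Je^{J/2}/t .
\]
Put $T_1=\max\{1,2Je^{J/2}/\rho^2\}$. The last estimate bounds $y$ on $[1,T_1]$ and gives $\|y(T_1)\|_{H^1_0}\le\rho$. Theorem \ref{main}, applied from time $T_1$, finishes the proof.
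\end{proof}

\begin{thebibliography}{99}

\bibitem{BH} V. Boulard, A. Hayat, F-equivalence for parabolic systems and applications to the stabilization of nonlinear PDE, arXiv:2508.21605.

\bibitem{CN} J.-M. Coron, H.-M. Nguyen, Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach, Arch. Ration. Mech. Anal. 225 (2017) 993--1023.

\bibitem{CT} J.-M. Coron, E. Tr\'elat, Global steady-state controllability of one-dimensional semilinear heat equations, SIAM J. Control Optim. 43 (2004) 549--569.

\bibitem{DH} J. Deutscher, C. Harkort, Parametric state feedback design of linear distributed-parameter systems, Internat. J. Control 82 (2009) 1060--1069.

\bibitem{GHMXZ} L. Gagnon, A. Hayat, S. Marx, S. Xiang, C. Zhang, Quantitative Fredholm backstepping and rapid stabilization, arXiv:2605.17941.

\bibitem{HL} A. Hayat, E. Loko, Rapid stabilization of general linear systems with F-equivalence, arXiv:2603.04031.

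\bibitem{He} D. Henry, Geometric Theory of Semilinear Parabolic Equations, Lecture Notes in Math. 840, Springer, 1981.

\bibitem{Ka} I. Karafyllis, Lyapunov-based boundary feedback design for parabolic PDEs, Internat. J. Control 94 (2021); arXiv:1905.01701.

\bibitem{KF} R. Katz, E. Fridman, Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs, Automatica 122 (2020) 109285.

\bibitem{LT} I. Lasiecka, R. Triggiani, Stabilization and structural assignment of Dirichlet boundary feedback parabolic equations, SIAM J. Control Optim. 21 (1983) 766--803.

\bibitem{LP} H. Lhachemi, C. Prieur, Global output feedback stabilization of semilinear reaction-diffusion PDEs, arXiv:2111.12649.

\bibitem{Mo} B. C. Moore, On the flexibility offered by state feedback in multivariable systems beyond closed loop eigenvalue assignment, IEEE Trans. Automat. Control 21 (1976) 689--692.

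\bibitem{Mu} I. Munteanu, Boundary stabilization of parabolic nonlinear equations, arXiv:1501.05737.

\bibitem{Pa} A. Pazy, Semigroups of Linear Operators and Applications to Partial Differential Equations, Springer, 1983.

\bibitem{Tr} R. Triggiani, Boundary feedback stabilizability of parabolic equations, Appl. Math. Optim. 6 (1980) 201--220.

\bibitem{TW} M. Tucsnak, G. Weiss, Observation and Control for Operator Semigroups, Birkh\"auser, 2009.

\bibitem{XXZ} S. Xiang, Y. Xiao, C. Zhang, Quantitative rapid boundary stabilization via modal decomposition and its application to the Allen--Cahn equation, arXiv:2607.03031.

\bibitem{XZ} Y. Xiao, C. Zhang, Rapid boundary stabilization of 1D nonlinear parabolic equations, arXiv:2510.03740.

\end{thebibliography}

\end{document}
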